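# Watching Is Not Playing: Tight Self-Play Lower Bounds for Virtual and Online Double Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Double Oracle (ODO) and Virtual Double Oracle (VDO) solve zero-sum games by running multiplicative weights on a growing population. With $k$ strategies and $T$ rounds, ODO guarantees exploitability $O(\sqrt{k\ln k/T})$. VDO changes how weights are reinitialised and guarantees $O(\sqrt{k/T})$ under a condition on the run. We show that both rates are exact, even in self-play. One explicit game forces exploitability $\Omega(\sqrt{k/T})$ for every learning rate $\eta\le1$ and every reinitialisation that gives new strategies a fair share. A second game forces $\Omega(\sqrt{k\ln k/T})$ on ODO for every such rate, which separates the two algorithms. For VDO with discount $\beta\ge1$, we reduce the known factor $\beta$ in the regret bound to $1+\ln\min\{\beta,k\}$, remove the condition, and show that the new factor is tight. Any discount below one can leave constant exploitability in a $3\times3$ game.

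## 1 Introduction

Double Oracle methods solve a large game by learning on a small population of strategies and enlarging it with best responses (McMahan et al., 2003). ODO (Dinh et al., 2022) learns by multiplicative weights updates (MWU) and returns to uniform weights at each expansion. VDO (Wang, Aristi Reina and Papadaki, 2026) instead weights every strategy by its payoff against the whole history. Discounted VDO (dVDO) divides the exponents of these weights by $\beta$. We ask how much the choice of reinitialisation can gain.

**Self-play could have been easier.** The guarantees for these methods are regret bounds against arbitrary opponents. In use, the opponent is a copy of the learner with a small population of its own. Moreover, VDO imitates an MWU learner that holds all $k$ strategies from the start, and such learners reach exploitability $O(\sqrt{\ln k/T})$. Existing results therefore leave room for an exponentially better dependence on $k$. They also leave open whether VDO beats ODO in the worst case.

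**Ladders of cycles.** Our games stack copies of rock–paper–scissors, with higher copies beating lower ones by a small margin $c$. MWU spirals outward on each copy, and the regret it builds up keeps the oracle's answer inside that copy for order $1/c^2$ rounds. Climbing the ladder takes order $k/c^2$ rounds. Throughout, the top strategy exploits the players by $c$.

**Contributions.** (1) No fair reinitialisation improves on $\sqrt{k/T}$ (Theorem 3). (2) The price of a discount $\beta\ge1$ is logarithmic in $\beta$ (Theorems 6 and 7). (3) Uniform reset loses a further factor $\sqrt{\ln k}$, which tuning $\eta\le1$ cannot recover (Theorem 8). (4) The guarantee fails for every $\beta<1$ (Proposition 10).

## 2 Background

**Games and exploitability.** The row player receives $x^\top Ay$, and the entries of $A$ lie in $[-1,1]$. For the average plays $\bar x,\bar y$ over $T$ rounds, write
$$\mathrm{Exploit}_T=\max_s(A\bar y)_s-\min_s(A^\top\bar x)_s .$$
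This equals the sum of the two regrets divided by $T$.

**The algorithms.** Let $U_t(s)$ be the total payoff of strategy $s$ against the opponent's first $t$ plays. Each player starts with a population of one strategy. In each round it plays its normalised weights, then multiplies each weight by $\exp(\eta\cdot\text{payoff})$. After round 1, and then at most $m$ rounds apart, an oracle returns a maximiser of $U_t$ over the full game. If that strategy is new, the player inserts it and resets all its weights to
$$w(s)=\exp(\eta U_t(s)/\beta).$$
VDO is $\beta=1$, and uniform reset is $\beta=\infty$. The rounds between consecutive insertions form a *window*. Published ODO uses uniform reset and $m=1$, with an oracle that responds to the current window only.

**Theorem 1 (Wang et al., 2026, Theorems 4 and 7).** *For $1\le\beta<\infty$, a player's regret against its final population is at most $\beta\mathcal I/\eta+\eta T/2$. Here $\mathcal I$ is the total increase of $\ln\sum_{s\in\text{population}}e^{\eta U_t(s)/\beta}$ caused by insertions.*

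If $\mathcal I=O(k)$, tuning $\eta$ gives exploitability $O(\sqrt{\beta k/T})$ over the discovered population.

**Symmetric self-play.** Our lower bounds use $A=-A^\top$ and $m=1$. Both players start from the first strategy and follow the same deterministic rules, and the oracle breaks ties by lowest index. The players then share one trajectory $x_t$, and
$$\mathrm{Exploit}_T=\tfrac2T\max_sU_T(s).\tag{1}$$
When the oracle responds to the whole history, a maximiser lies in the final population. Thus (1) is also the exploitability over that population.

Since $x^\top Ax=0$, Jensen's inequality shows that total weight never decreases within a window.

## 3 A Lower Bound for Virtual Double Oracle

### 3.1 The ladder game

A *cycle* is a triple of strategies $r_1,r_2,r_3$ whose mutual payoffs form the skew-symmetric matrix $R$ with
$$R_{21}=\sigma^2,\qquad R_{32}=\sigma,\qquad R_{13}=\sigma^2,\qquad 0<\sigma<1 .$$
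The kernel of $R$ is spanned by the equilibrium $y^*\propto(1,\sigma,\sigma)$.

The ladder has ordered blocks $\{s_0\},\mathcal B_1,\dots,\mathcal B_J,\{s_\star\}$, where $J=\lfloor(k-2)/4\rfloor$. Block $\mathcal B_j$ consists of a *helper* $p_j$ followed by a cycle. For parameters $0<c,\theta\le1/4$, the remaining payoffs are as follows.

- Each cycle member earns $1$ against its own helper.
- Each strategy earns $1-\theta$ against the helpers of earlier blocks.
- Each strategy earns $c$ against all other members of earlier blocks.

The top strategy $s_\star$ earns at least $c$ against every other strategy. By (1), exploitability is at least $2c$ until $s_\star$ is played.

### 3.2 Fair reinitialisation

We allow the reset to be replaced by any rule that does not starve newcomers.

**Definition 2.** Let $B\ge1$. A run is *$B$-fair* if the following holds whenever a strategy is inserted after round $\tau$. In each of rounds $\tau+1,\dots,\tau+4$, its probability is at least $1/B$ times the largest probability that any strategy receives in those four rounds.

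The rule may otherwise depend on the entire game and history. For $\eta\le1$ and $\beta\in[1,\infty]$, every dVDO run is $B$-fair with an absolute constant $B$ (Appendix A.2).

**Theorem 3 (Fair reinitialisation cannot beat $\sqrt{k/T}$).** *For each $B$ there is $\kappa>0$ such that, for all $T\ge k\ge6$, some ladder with at most $k$ strategies has*
$$\mathrm{Exploit}_T\ge\kappa\sqrt{k/T}$$
*in every $B$-fair run. Each window may use its own learning rate in $(0,1]$.*

*Proof sketch; details in Appendix A.* A helper causes its cycle to be discovered in three consecutive rounds. Suppose the cycle then receives total probability $X$ over $n$ rounds. Its best member gains order $X/\sqrt n$ from play within the block. This gain comes from the helper when learning is slow, and from the outward spiral when learning is fast. The next block gains only $cX$ from the cycle, so it cannot be discovered until $n$ has order $1/c^2$. ∎

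**Remark 4 (Some restriction is needed).** In a symmetric game, both players could reset to a symmetric equilibrium of the restricted game. MWU then stays fixed, and $\max_sU_t(s)$ rises only in rounds that end with an insertion. This gives exploitability at most $2k/T$, but it requires the restricted-game solve that online methods are designed to avoid.

**Remark 5 (Ties are inessential).** Our proofs use the tie-breaking rule only among undiscovered strategies with identical payoffs against the population. Lowering each strategy's payoff against the initial strategy by $\varepsilon$ times its index makes those choices strict. Fix $\eta,\beta,T$ and let $\varepsilon\to0$. There are finitely many insertion schedules, so every limit of perturbed runs is a run covered by our proofs. For small $\varepsilon$, the lower bounds for dVDO and ODO therefore hold, with halved constants, under any tie-breaking rule shared by the players.

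## 4 The Price of Discounting

### 4.1 The dependence on the discount is logarithmic

Put $\Lambda=1+\ln\min\{\beta,k\}$.

**Theorem 6 (Unconditional upper bound).** *Let $\beta\in[1,\infty]$ and $\eta>0$. Against any opponent, a dVDO player whose final population has size at most $k$ has full-game regret at most*
$$\frac{k\Lambda}{\eta}+\frac{\eta T}{2}+2km .$$

*Proof sketch; details in Appendix B.1.* Consider the effective number of near-best strategies, which an insertion raises by at most one. If it goes from $N$ to $N'$ during a window, that window costs at most $\min\{\ln N,\beta\ln(N/N')\}/\eta$. We use the first estimate when $N'<\beta$ and the second otherwise. ∎

**Theorem 7 (The factor $\Lambda$ is necessary).** *There are absolute constants $\kappa,k_0>0$ such that, for all $k\ge k_0$, $T\ge1$, $\beta\in[1,\infty]$ and $\eta\in(0,1]$, some symmetric game with at most $k$ strategies gives dVDO*
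$$\mathrm{Exploit}_T\ge\kappa\min\{1,\,k\Lambda/(\eta T)\}.$$

Appendix B.3 gives the proof.

### 4.2 Uniform reset is slower than VDO

Theorem 7 does not prevent ODO from catching up by using a larger learning rate. The next theorem does.

**Theorem 8 (Lower bound for ODO).** *There are absolute constants $\kappa,k_0>0$ such that, for all $k\ge k_0$ and $T\ge k\ln^3k$, some symmetric game with at most $k$ strategies gives uniform reset*
$$\mathrm{Exploit}_T\ge\kappa\sqrt{k\ln k/T}.$$
*The oracle may respond to the whole history or to the current window, and each window may use its own learning rate in $(0,1]$.*

*Proof sketch; details in Appendix C.* We arrange order $\ln k$ cycles so that a uniform reset soon gives them geometrically decreasing weights. MWU then spends order $1/c^2$ rounds on each in turn. The next discovery must wait for this traversal, and the reset it triggers starts the traversal again. This happens order $k$ times. ∎

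Let $\mathcal E_\beta(k,T,\eta)$ be the worst exploitability of dVDO with $m=1$ over games with at most $k$ strategies per player. Combining Theorems 3, 6, 7 and 8 gives the exact rates.

**Corollary 9.** *For $k\ge k_0$,*
$$\inf_{0<\eta\le1}\mathcal E_1=\Theta\big(\sqrt{k/T}\big)\quad(T\ge k),\qquad \inf_{0<\eta\le1}\mathcal E_\infty=\Theta\big(\sqrt{k\ln k/T}\big)\quad(T\ge k\ln^3k).$$
*For every $\beta\ge1$ and $\eta\le\min\{1,\sqrt{k\Lambda/T}\}$, we have $\mathcal E_\beta=\Theta(\min\{1,k\Lambda/(\eta T)\})$.*

### 4.3 Discounts below one

The algorithm is defined for all $\beta>0$, but the restriction $\beta\ge1$ in Theorems 1 and 6 cannot be relaxed.

**Proposition 10.** *For each $\beta\in(0,1)$ there is $C_\beta$ with the following property. For all $\eta\in(0,1]$ and integers $N\ge C_\beta/\eta$, some symmetric $3\times3$ game gives dVDO $\mathrm{Exploit}_T\ge(1-\beta)/20$ at some $T\in[N,8N]$.*

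A late reset exaggerates one strategy's deficit, so that strategy remains almost unplayed long after it becomes the best (Appendix B.4).

## 5 Related Work

**Double Oracle and growing expert sets.** Zhang and Sandholm (2024) show that Double Oracle can need exponentially many expansions in compactly represented games. Our bounds concern the learning rounds needed for a given number of expansions. Tang et al. (2024) study warm starts for regret-minimising Double Oracle, and Mourtada and Maillard (2017) study growing expert sets. Measuring adversarial regret by the number of distinct leaders is due to Gofer et al. (2013); see also Hazan and Koren (2016). Theorem 6 uses that idea together with the comparison of rates $\eta$ and $\eta/\beta$ from Wang et al. (2026). Its new ingredient is the potential that yields $\ln\beta$.

**Lower bounds for learning in games.** Syrgkanis et al. (2015) prove $\Omega(\sqrt T)$ regret for MWU against a best-responding opponent. Chen and Peng (2020) prove it in two-action self-play, allowing general-sum games. Neither bound grows with $k$. Over all deterministic dynamics with every strategy available, minimax self-play regret is $\Theta(\min\{T,\ln k\})$ (Tsuchiya, 2026). We know of no earlier self-play lower bound of order $\sqrt{k/T}$ for VDO or ODO.

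**Cycles.** The outward drift of MWU from an interior equilibrium is due to Bailey and Piliouras (2018), who later found square-root regret growth for gradient descent in $2\times2$ games (2019). Lemma 11 gives a lower bound of this kind for a cycle whose speed is set by a surrounding game. Y. Wang (2025) and Abernethy et al. (2026) build skew-symmetric games from rock–paper–scissors to slow fictitious play. Transitive layers of cycles appear as a model of real games in Czarnecki et al. (2020), and as a Double Oracle example in Murthy et al. (2026).

## 6 Discussion and Limitations

**What reinitialisation can gain.** Replacing uniform reset by historical weights gains exactly a factor of order $\sqrt{\ln k}$ in the worst case, and no fair rule gains more. A better rate requires changing something else, such as the update within windows or the oracle's target, or using an unfair reset as in Remark 4.

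**Scope and limitations.** The games depend on the horizon, and the constants are far too large to predict behaviour at experimental sizes. The lower bounds assume $m=1$ and $\eta\le1$. Dividing payoffs by $\eta_0>1$ extends them to $\eta\le\eta_0$ at the cost of that factor. This covers the useful range of Theorem 1, whose exploitability guarantee is vacuous for $\eta\ge2$. For finite $\beta$ and learning rates above $\sqrt{k\Lambda/T}$, we have not excluded a further gain. Theorem 3 limits it to a factor $O(\sqrt\Lambda)$.

## A Proofs for the Ladder

### A.1 A cycle inside a larger game

Consider one window with rate $\eta\le1$, and number its rounds from 1. Suppose the population contains a cycle $\mathcal R$ whose members all earn the same payoff $e_s$ against each $s\notin\mathcal R$. Put
$$a_t=x_t(\mathcal R),\quad h_t=\eta a_t,\quad y_t=x_t(\cdot\mid\mathcal R),\quad g_t=\ln\sum_iy_t(i)e^{h_t(Ry_t)_i}.$$
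Then $y_{t+1}(i)=y_t(i)e^{h_t(Ry_t)_i-g_t}$. Jensen's inequality and Hoeffding's lemma give $0\le g_t\le h_t^2/2$. Over the first $n$ rounds, let
$$H=\sum h_t,\qquad Q=\sum h_t^2,\qquad G=\sum g_t .$$

**Lemma 11.** *Suppose the coordinates of $y_1$ are within a factor $B<1/\sigma$ of each other. Suppose also that there are $\alpha\in[0,1]$ and a set $\mathcal F$ of positive probability, disjoint from $\mathcal R$, such that:*

- *$e_s\ge3/4$ for $s\in\mathcal F$;*
- *for each population member $s\notin\mathcal F\cup\mathcal R$, we have $e_s\le\alpha$ and $A_{s's}\le e_s$ for all $s'\in\mathcal F$.*

*Then $\sqrt Q\le C_1(1+G+\alpha H)$, where $C_1\ge1$ depends only on $B$ and $\sigma$.*

*Proof.* Constants $C$ depend only on $B$ and $\sigma$.

**Variation of the speed.** Let $f_t=x_t(\mathcal F)$ and $o_t=\sum_{s\notin\mathcal F\cup\mathcal R}e_sx_t(s)$. Let $z_t\ge1$ be the normaliser of the update. Payoffs within $\mathcal F$ have conditional mean zero and lie in $[-f_t,f_t]$. Hoeffding's lemma and $\eta f_t\le1$ give the first inequality below, and $g_t\ge0$ gives the second:
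$$z_tf_{t+1}\le f_te^{\eta(f_t/2-3a_t/4+o_t)},\qquad z_ta_{t+1}\ge a_te^{\eta(3f_t/4+o_t)}.$$
Thus $\xi_t=f_t/a_t$ satisfies $\xi_{t+1}\le\xi_t(1-\eta(a_t+f_t)/8)$, and
$$\frac1{1+\xi_{t+1}}-\frac1{1+\xi_t}\ge\frac{\xi_t-\xi_{t+1}}{(1+\xi_t)^2}\ge\frac{\eta a_tf_t}{8}.$$
Hence $\sum\eta a_tf_t\le8$. We also have $h_{t+1}\le h_te^{\eta f_t+\alpha+g_t}$, with exponent at most 3. Therefore
$$V:=\sum_{t<n}(h_{t+1}-h_t)_+\le C(1+\alpha H+G).\tag{2}$$

**Gain away from the vertices.** Since $y^{*\top}R=0$,
$$\mathrm{KL}(y^*\|y_{t+1})=\mathrm{KL}(y^*\|y_t)+g_t .$$
The allowed values of $y_1$ form a compact set that excludes $y^*$. So all $y_t$ lie in a fixed closed subset of the simplex that excludes $y^*$.

Let $v(y)=\sum_iy(i)(Ry)_i^2$ and $\omega(y)=1-\max_iy(i)$. The function $v$ vanishes only at $y^*$ and the vertices. Near a vertex, the other two payoffs have absolute value at least $\sigma^2/2$, so $\omega\le Cv$ there. Compactness extends this bound to the whole closed set. Since $e^z\ge1+z+z^2/3$ on $[-1,1]$, we have $g_t\ge h_t^2v(y_t)/6$. Thus
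$$\sum h_t^2\omega(y_t)\le CG.\tag{3}$$

**Time near the vertices.** Let $\ell_t=\sum_{t'<t}h_{t'}Ry_{t'}$. For $t\le n+1$, the bound $y_t(i)\le1$ gives $\ell_t(i)\le G+\ln(3B)$. As $y^{*\top}\ell_t=0$, it follows that $\|\ell_t\|_\infty\le C(1+G)$.

Define $\psi_t=\sum_iy_t(i)\ell_t(i+1)$, with indices modulo 3. Then
$$\psi_{t+1}-\psi_t=h_t\sum_iy_t(i)(Ry_t)_{i+1}+\sum_i\big(y_{t+1}(i)-y_t(i)\big)\ell_{t+1}(i+1).$$
The first sum is Lipschitz in $y_t$ and is at least $\sigma^2$ at each vertex. It is therefore at least $\sigma^2-C\omega(y_t)$. For the second sum, each coordinate changes by at most $Ch_ty_t(i)$, and the changes add to zero. Hence $\|y_{t+1}-y_t\|_1\le Ch_t\omega(y_t)$, and
$$\sigma^2h_t\le\psi_{t+1}-\psi_t+C(1+G)h_t\omega(y_t).$$
Multiply by $h_t$ and sum. Summation by parts bounds $\sum h_t(\psi_{t+1}-\psi_t)$ by $(3+2V)\max_t|\psi_t|$. With (3), this gives $Q\le C(1+G)(1+V+G)$. Now apply (2). ∎

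### A.2 dVDO is fair

Suppose $s$ is inserted after round $\tau$, and put $\bar w=e^{\eta U_\tau/\beta}$. In the next four rounds, every actual weight is within a factor $e^3$ of its value under $\bar w$. The strategy $s$ maximises $\bar w$ over the full game. At most three more strategies join the population in these rounds, so its total under $\bar w$ varies by a factor of at most 4. The run is therefore $4e^{12}$-fair.

### A.3 Proof of Theorem 3

Set $\theta=1/(8B)$, $\sigma=1/(64B^2)$ and $\nu=e^{-3}/(3B)$, and take $c<\min\{\sigma,\theta\nu\}$.

Suppose the helper $p=p_j$ is inserted after round $\tau$, when the population consists of all earlier blocks. Define the *surplus* of $s$ as $U_t(s)-U_t(s_\star)$. At time $\tau$, all strategies from $p$ onward have surplus zero, and no strategy has positive surplus. Strategies beyond $\mathcal B_j$ keep surplus zero until one of them is played.

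**The cycle is discovered at once.** Let $\mu$ be the largest probability in rounds $\tau+1,\dots,\tau+4$. We check inductively that round $\tau+i$ ends with the insertion of $r_i$, for $i=1,2,3$. In each of these three rounds:

- The surplus of a strategy in an earlier block changes by at most $(\theta+\sigma)\mu-(1-\theta)\mu/B<0$.
- The surplus of $p$ decreases.
- The surplus of each $r_i$ increases by at least $\theta\mu/B-4\sigma\mu>0$.

So the oracle returns the best member of the cycle. After round $\tau+1$ the three are tied, and it returns $r_1$. After round $\tau+2$ it returns $r_2$. Fairness gives $x_{\tau+3}(r_2)\ge x_{\tau+3}(p)/B\ge\mu/B^2$. Hence
$$U_{\tau+3}(r_3)-U_{\tau+3}(r_2)\ge\sigma\mu/B^2-4\sigma^2\mu>0 .$$
As $r_2$ is still ahead of $r_1$, the oracle returns $r_3$.

**The next window is long.** It starts with the four probabilities in $\mathcal B_j$ within a factor $B$ of each other. Suppose it ends after $n$ rounds. It must end with the insertion of the first strategy of the next block. Use the notation of Appendix A.1, and let $P=\eta\sum_tx_t(p)$ over this window.

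At the end, $r_i$ has nonpositive surplus, so $\theta P+\ell_{n+1}(i)-cH\le0$. Since $\sum_iy_1(i)e^{\ell_{n+1}(i)}=e^G$, some $i$ has $\ell_{n+1}(i)\ge G$. Therefore
$$\theta P+G\le cH.\tag{4}$$

We claim that $P\ge\nu\min\{H,1\}$. This is clear if $P>1$, so suppose $P\le1$. The ratio $x_t(p)/a_t$ starts at $1/(3B)$ or more, and round $t$ multiplies it by $e^{-h_t-\eta x_t(p)-g_t}$. It is thus at least $\nu$ whenever $\sum_{t'<t}h_{t'}\le1$. Summing over those rounds proves the claim.

Because $c<\theta\nu$, the claim and (4) force $H>1$ and $\theta\nu+G\le cH$. Lemma 11 applies with $\alpha=c$ and with $\mathcal F$ the helpers in the population. By Cauchy–Schwarz,
$$H\le\sqrt{nQ}\le C_1\sqrt n\,(1+G+cH)\le C\sqrt n\,cH,$$
where $C$ depends only on $B$. So $n\ge(Cc)^{-2}$.

Thus $s_\star$ is not played in the first $J/(Cc)^2$ rounds, and $J\ge k/10$. Take $c$ to be a sufficiently small constant times $\sqrt{k/T}$ and apply (1). ∎

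## B Proofs for Discounted VDO

### B.1 Proof of Theorem 6

Put $\gamma=\eta/\beta$ and $U_t^*=\max_sU_t(s)$, with the maximum over the full game. Let window $j$ cover rounds $\tau_j+1,\dots,\tau_{j+1}$, with population $\Pi_j$. The last window ends at $T$. Define
$$M_j=\max_{s\in\Pi_j}U_{\tau_{j+1}}(s),\quad N_j=\sum_{s\in\Pi_j}e^{\gamma(U_{\tau_j}(s)-U^*_{\tau_j})},\quad N_j'=\sum_{s\in\Pi_j}e^{\gamma(U_{\tau_{j+1}}(s)-M_j)}.$$
Then $N_1=1$, $N_j\le k$ and $N_{j+1}\le N_j'+1$. At the last oracle call before $\tau_{j+1}$, or at time 0 if there is none, $\Pi_j$ contains a full-game maximiser. Hence $M_j\ge U^*_{\tau_{j+1}}-2m$.

Let $q$ be the window's initial distribution and let $D=U_{\tau_{j+1}}-U_{\tau_j}$. By Hoeffding's lemma, the player earns at least $\phi(\eta)-\eta(\tau_{j+1}-\tau_j)/2$ in the window, where
$$\phi(a)=\frac1a\ln\sum_sq(s)e^{aD(s)}.$$
Keeping only the term that attains $M_j$, and using $\beta\ge1$, gives
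$$\phi(\eta)\ge M_j-U^*_{\tau_j}-\tfrac1\eta\ln N_j .$$
For finite $\beta$, monotonicity of power means also gives
$$\phi(\eta)\ge\phi(\gamma)=M_j-U^*_{\tau_j}-\tfrac\beta\eta\ln(N_j/N_j').$$
Summing over the at most $k$ windows bounds the regret by
$$\frac1\eta\sum_j\chi_j+\frac{\eta T}2+2km,\qquad \chi_j=\min\{\ln N_j,\ \beta\ln(N_j/N_j')\},$$
where $\chi_j=\ln N_j$ if $\beta=\infty$. In every case $\sum_j\chi_j\le k\ln k$.

For finite $\beta$, let $\Psi(N)=\beta\ln\max\{N/\beta,1\}$. This function is nonnegative, nondecreasing and 1-Lipschitz, with $\Psi(1)=0$. If $N_j'\ge\beta$, then $\beta\ln(N_j/N_j')\le\Psi(N_j)-\Psi(N_j')$. Otherwise $\Psi(N_j')=0$ and $\ln N_j\le\ln\beta+\Psi(N_j)$. In both cases
$$\chi_j\le\ln\beta+\Psi(N_j)-\Psi(N_j').$$
Since $\Psi(N_{j+1})\le\Psi(N_j')+1$, we obtain $\sum_j\chi_j\le k(1+\ln\beta)$. ∎

### B.2 Gates

A *gate* is a block $\Gamma=\{p,p'\}$, ordered with $p$ first, in which $p'$ earns 1 against $p$. The games for Theorems 7 and 8 end with a sequence of gates followed by $\{s_\star\}$. Each strategy in these blocks earns $c\le1/8$ against every strategy in an earlier block. Write $X$ for probability summed over rounds.

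**Lemma 12.** *Let $\beta\in[1,\infty]$ and $\eta\le1$.*

*(a) Over the first $t$ rounds of a window, the weight of a gate member grows by a factor of at most $e^{2+\eta ct}$. If each member starts with probability at most $q$, a window of length $n$ adds at most $2e^2qe^{\eta cn}/c$ to $\eta X(\Gamma)$.*

*(b) The members $p,p'$ are inserted in that order, before any later strategy. When the first later strategy is inserted,*
$$X(p)\le cX(\Gamma)\qquad\text{and}\qquad \eta X(\Gamma)\ge1/(4c).$$
*Under uniform reset, with either oracle, these inequalities also hold with $X$ and $\eta$ taken from the window that follows the insertion of $p'$.*

*Proof.* (a) The payoff of $p$ is at most $c$, and that of $p'$ is at most $c+x_t(p)$. When both are present, $x_t(p)/x_t(p')$ starts at 1 or less, and each round multiplies it by $e^{-\eta x_t(\Gamma)}$. Comparison with an integral gives
$$\eta\sum_tx_t(p)\le\frac12+\int_0^\infty\frac{dz}{1+e^z}<2 .$$
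This proves the first claim. The second follows by summing, since total weight does not decrease.

(b) Before $p$ is played, it is tied with all later strategies, so it is inserted first. Afterwards $p'$ leads every later strategy by $X(p)-cX(\Gamma)$. This lead is positive while $p'$ is absent, and must be nonpositive when a later strategy is inserted.

Since $\beta\ge1$, the share of $p$ within $\Gamma$ is always at least $1/(1+e^{\eta X(\Gamma)})$, where $X$ counts previous rounds. Thus $\eta X(p)\ge\frac14\min\{\eta X(\Gamma),1\}$, which gives the second inequality.

Under uniform reset, the window in which $p'$ is absent only adds to the lead. We may therefore drop it and repeat the argument. ∎

### B.3 Proof of Theorem 7

Use an initial strategy, $J=\lfloor(k-2)/2\rfloor$ gates, and $s_\star$. The *stage* of a gate runs from the insertion of its first member to the first insertion beyond it. We show that the stages take $\Omega(k\Lambda/(\eta c))$ rounds in total. Taking $c$ to be a small constant times $\min\{1,k\Lambda/(\eta T)\}$ and applying (1) then proves the theorem.

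Let $K=\lfloor\sqrt{\min\{\beta,k\}}\rfloor$. By Lemma 12(b), every stage lasts at least $1/(4\eta c)$ rounds. This suffices if $K\le e^{16}$.

Otherwise, divide the gates into groups of $2K$ consecutive gates. Suppose a group lasts $\Delta\le K^2/(\eta c)$ rounds. Consider a reset at time $t$ that inserts a member of a gate $\{p_j,p_j'\}$ in the second half of the group. Each of the $K$ gates $i$ in the first half has $U_t(p_i')\ge ct-2c\Delta$. By Lemma 12(b),
$$U_t(p_j)\le U_t(p_j')\le ct+X(p_j)\le ct+c\Delta .$$
Since $3\eta c\Delta/\beta\le3$, the reset gives each member of gate $j$ probability at most $e^3/K$.

The stage of gate $j$ has two windows. If it lasts $n$ rounds, Lemma 12 gives
$$\frac1{4c}\le\frac{4e^5e^{\eta cn}}{Kc},$$
so $\eta cn\ge\ln K-8\ge\frac12\ln K$. Whether or not $\Delta\le K^2/(\eta c)$, the group therefore lasts at least $K\ln K/(2\eta c)$ rounds. There are $\Omega(k/K)$ groups, and $\ln K=\Omega(\Lambda)$. ∎

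### B.4 Proof of Proposition 10

Take $A_{21}=1/2$, $A_{32}=\varepsilon$ and $A_{13}=1$. Strategy 2 is inserted after round 1. Until strategy 3 is inserted, play does not depend on $\varepsilon$, and $x_t(1)$ is strictly decreasing. In that period the cumulative play $X_t$ satisfies
$$X_t(1)\le4/\eta,\qquad U_t(2)-U_t(1)=t/2,\qquad U_t(3)-U_t(2)=\varepsilon X_t(2)-\tfrac32X_t(1).$$
The ratio $X_t(1)/X_t(2)$ is strictly decreasing. So we can choose $\varepsilon=O(1/(\eta N))\le0.1$ such that strategy 3 is inserted exactly after round $N$.

Put $D_t=U_t(1)-U_t(3)$ and $\lambda=1-\beta$. Then $-N/2-1\le D_N\le-N/2$. For $t\ge N$,
$$\ln\frac{x_{t+1}(1)}{x_{t+1}(3)}=\eta\big(D_t+(1/\beta-1)D_N\big)\le\eta(D_t-\lambda N/2).$$
Let $T$ be the first $t>N$ with $D_t\ge\lambda N/4$. Over rounds $N<t\le\min\{T,8N\}$,
$$\eta\sum_tx_t(1)\le7\eta Ne^{-\lambda\eta N/4}\le1/15,$$
provided $C_\beta$ is large.

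The log-ratio $\ln(x_t(3)/x_t(2))$ starts nonnegative and falls by at most $\frac32\eta x_t(1)$ per round. So $x_t(2)\le0.53$ in these rounds. Each of them raises $D_t$ by $1-(3/2+\varepsilon)x_t(2)\ge1/8$, and hence $T\le8N$.

Finally, $U_N(3)\ge0$ gives $U_T(3)\ge-1/(15\eta)$. Thus $U_T(1)\ge\lambda N/5$, and (1) gives $\mathrm{Exploit}_T\ge\lambda/20$. ∎

## C Proof of Theorem 8

### C.1 The game

Let $C_1$ be the constant of Lemma 11 for $B=1$ and $\sigma=1/2$. Define the absolute constants
$$\rho=\frac1{2C_1},\quad I=1+\int_0^\infty e^{-2\rho\sqrt z}\,dz,\quad \varepsilon=\frac1{16\sqrt I},\quad d=5+\ln\frac1\varepsilon,\quad C_2=8d+7 .$$
Let $c=\kappa\sqrt{k\ln k/T}$ for a small constant $\kappa$, and set
$$K=\lfloor k/2\rfloor,\quad \delta=\frac{8d}{\ln K},\quad L=\Big\lfloor\frac1{4\delta}\Big\rfloor,\quad J=\Big\lfloor\frac{Ke^{-2-C_2}}{16}\Big\rfloor,\quad \alpha=6c,\quad n=\Big\lfloor\frac{\rho^2}{9\alpha^2}\Big\rfloor .$$
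Since $T\ge k\ln^3k$, we may assume $\alpha\ln K\le1$ and $n\ge1$. Throughout, $k$ is sufficiently large. The blocks, in order, are as follows.

1. A *base* of $K$ strategies, each earning 1 against those before it.
2. Cycles $\mathcal R_1,\dots,\mathcal R_L$ with $\sigma=1/2$. Members of $\mathcal R_l$ earn $b_l=1-(l-1)\delta\ge3/4$ against the base and $\alpha$ against earlier cycles.
3. $J$ gates and $\{s_\star\}$, as in Appendix B.2.

There are at most $k$ strategies.

**Blocks are completed in order.** While the base is incomplete, its next member earns the maximum payoff 1 against the whole population and is selected.

Next suppose $\mathcal R_l$ is the first incomplete block. If $Ry\le0$, then $y^{*\top}Ry=0$ forces $Ry=0$, so $y=y^*$. Hence $\max_i(Ry)_i$ has a positive minimum on the boundary of the simplex, and we may assume this minimum exceeds $\alpha$. The best member of $\mathcal R_l$ then earns at least as much as any later strategy against the play on cycles. It earns strictly more against the base. So no later strategy is selected.

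Lemma 12(b) handles the gates. These arguments apply to either oracle.

**Reduction to one window.** We prove that each window following the completion of a gate lasts at least $(L-1)n$ rounds. Then $s_\star$ is unplayed for $J(L-1)n=\Omega(k\ln k/c^2)$ rounds. This exceeds $T$ for small $\kappa$, and (1) gives the theorem.

Fix such a window, with rate $\eta$. Lemma 12 with $q=1/K$ shows that it lasts at least $\ln K/(2\eta c)$ rounds. If $\eta cn<8d$, this exceeds $Ln$. We may therefore assume
$$\eta cn\ge8d.\tag{5}$$

### C.2 The trajectory within a window

Number the rounds from 1, start all weights at 1, and continue MWU without further resets. Let $Z_t\ge K$ be the total weight after $t$ rounds.

For $\mathcal R_l$, use the notation $h_{l,t}$, $H_l(t)$, $Q_l(t)$, $G_l(t)$ of Appendix A.1, with sums through round $t$. Define $h_{0,t}$ and $H_0$ likewise for the base, and $H_{\rm g}$ for all gates together. Write $H_{>l}=\sum_{l'>l}H_{l'}$, summing over cycles only. Then $\eta t=H_0+H_{>0}+H_{\rm g}$, and the weight of $\mathcal R_l$ is
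$$3\exp\Big(b_lH_0+\alpha\sum_{1\le l'<l}H_{l'}-\alpha H_{>l}-cH_{\rm g}+G_l\Big).\tag{6}$$
Lemma 11 applies to each cycle, with $\mathcal F$ the base. It gives
$$G_l\ge2\rho\sqrt{Q_l}-1-\alpha H_l.\tag{7}$$

**Step 1: the base separates the cycles.** Let $t_0=\lceil\ln K/(4\eta)\rceil$. In rounds $t\le t_0$, every strategy has probability at most $K^{-3/4}$. By Lemma 12(a), every gate member has probability at most $e^3/K$. The base therefore has probability at least $1/2$, and
$$\delta H_0(t_0)\ge d,\qquad H_{>0}(t_0)\le3LK^{-3/4}\eta t_0\le1/4.\tag{8}$$

**Step 2: each cycle delays the next.** Call rounds $t_0+(l-1)n+1,\dots,t_0+ln$ *phase $l$*. We claim that, for $1\le l<L$ and $t_0<t\le t_0+ln$,
$$h_{l+1,t}\le\varepsilon h_{l,t}\,e^{-\rho\sqrt{Q_l(t-1)}}.\tag{9}$$
We use induction on $l$ and then on $t$. Comparison with an integral gives, for each cycle $i$,
$$\sum_th_{i,t}^2e^{-2\rho\sqrt{Q_i(t-1)}}\le I.\tag{10}$$

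In a phase $i<l$, induction gives $h_{l,t}\le\varepsilon^{l-i}h_{i,t}e^{-\rho\sqrt{Q_i(t-1)}}$. By Cauchy–Schwarz and (10), that phase contributes at most $\varepsilon^{l-i}\sqrt{nI}$ to $H_l$. Phase $l$ contributes at most $\sqrt{nQ_l}$. Since $\alpha\sqrt n\le\rho/3$, throughout the first $l$ phases we have
$$\alpha H_l\le1+\tfrac\rho3\sqrt{Q_l}.$$
Now evaluate all sums at time $t-1$. The earlier instances of (9), together with (8) and (10), give
$$\alpha H_{l+1}\le\tfrac14+\alpha H_l,\qquad G_{l+1}\le Q_{l+1}\le\tfrac14+\varepsilon^2I\le\tfrac12 .$$
By (6), (7) and (8),
$$\begin{aligned}
\ln\frac{h_{l+1,t}}{h_{l,t}}&=-\delta H_0+\alpha(H_l+H_{l+1})+G_{l+1}-G_l\\
&\le-d+\tfrac74+3\alpha H_l-2\rho\sqrt{Q_l}\ \le\ -d+5-\rho\sqrt{Q_l}.
\end{aligned}$$
This is (9).

**Step 3: the cycles need a long spell of base play.** We show that
$$H_{>0}(t)\ge1\quad\Longrightarrow\quad H_0(t)\ge\ln K-5.\tag{11}$$
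Let $t_1$ be the first time at which $H_{>0}\ge1$. By (8), $t_1>t_0$. At earlier times, a member of $\mathcal R_l$ has weight at most $e^{b_lH_0+1-cH_{\rm g}}$. By Jensen's inequality, the base has total weight at least $Ke^{-1-cH_{\rm g}}$. From time $t_0$ on, $b_lH_0\le H_0-(l-1)d$. So for $t_0<t\le t_1$,
$$\sum_{l\ge1}h_{l,t}\le\frac{6e^2}{K}\,h_{0,t}\,e^{H_0(t-1)}.$$
Summing gives $3/4\le6e^2e^{H_0(t_1)}/K$, which proves (11).

**Step 4: total weight outgrows the gates.** We prove by induction that, for $0\le t\le t_0+(L-1)n$,
$$\ln Z_t\ge\ln K+2\eta ct-C_2.\tag{12}$$
The case $t=0$ is immediate. If (12) holds before time $t$, Lemma 12(a) gives each gate member $s$ probability
$$x_{t'}(s)\le e^{2+C_2-\eta c(t'-1)}/K\qquad(t'\le t).\tag{13}$$
The choice of $J$ then gives $H_{\rm g}(t)\le\eta t/8$.

First suppose $H_0(t)<\ln K-5$. By (11), $H_{>0}(t)<1$, so $\frac78\eta t\le\ln K$. Hence $2\eta ct\le1$, and $Z_t\ge K$ gives (12).

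Now suppose $H_0(t)\ge\ln K-5$. Then $t>t_0$, so $t$ lies in some phase $l\le L-1$. By (8) and (9),
$$H_{>l}(t)\le\tfrac14+2\varepsilon\eta t\le\tfrac14+\tfrac{\eta t}8 .$$
Keep only the weight of $\mathcal R_{l+1}$ in $Z_t$. Using (6) and $\alpha\ln K\le1$,
$$\ln Z_t\ge(b_{l+1}-\alpha)H_0+\alpha\eta t-2\alpha(H_{>l}+H_{\rm g})\ge\ln K-7-8dl+3\eta ct .$$
By (5), $8dl\le8d(1+t/n)\le8d+\eta ct$. This proves (12).

**Conclusion.** Sum (13) over the first $t_0+(L-1)n$ rounds. The newest gate $\Gamma$ has
$$\eta X(\Gamma)\le\frac{4e^{2+C_2}}{Kc}<\frac1{4c}.$$
By Lemma 12(b), no strategy is inserted in those rounds. The window therefore lasts at least $(L-1)n$ rounds. ∎
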